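\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Cov}{Cov}

\title{Robust Likelihood Envy-Freeness in the Assignment Problem\\ with Uncertain Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the assignment problem with uncertain priorities, $n$ unit-demand agents have strict preferences over items, and their priority is a distribution $\Sigma$ over rankings. Likelihood envy-freeness (LEF) asks that an agent envy another no more often than the other outranks her. Shen, Wang, Zhu, Fain and Munagala showed that LEF conflicts with ordinal efficiency (OE) and with stochastic envy-freeness (SEF). Their main theorem attains OE and SEF while ruling out envy toward any agent who outranks the envier with probability exactly zero. We strengthen this theorem as far as the zero can be raised. Our polynomial-time algorithm, Split Cycle Eating, satisfies OE and SEF and rules out envy whenever that probability is below an explicit threshold $\beta(\Sigma)\ge 1/n$. It therefore satisfies LEF up to a factor $1/\beta(\Sigma)$. For every $\Sigma$, no algorithm satisfying OE and SEF can guarantee, for all preferences, a larger threshold or a factor below $1/(4\beta(\Sigma))$. The best worst-case factor is $\Theta(n)$ for arbitrary priorities, and $\Theta(\sqrt n)$ when agents are ranked by independent random scores. It is at most $2$ for strongly stochastically transitive priorities. The $\Omega(\sqrt n)$ bound does not use OE, so SEF and LEF are incompatible even for independent scores.
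\end{abstract}

\section{Introduction}

Suppose that a committee must assign university seats to applicants, and that it ranks the applicants using a noisy examination. The committee's belief about the true order of merit is a distribution over rankings. If it is certain that applicant A is stronger than applicant B, then A should never prefer B's seat to her own. If it is only $99.9\%$ sure, then A has nearly the same claim, and one would hope that the assignment treats her in nearly the same way.

Shen et al.~\cite{SWZFM} formulated this problem and proposed two notions of fairness. \emph{Stochastic envy-freeness} (SEF) says that an agent with a stochastically better rank than another should have a random allocation that she likes at least as much as the other's. \emph{Likelihood envy-freeness} (LEF) says that the probability that A envies B should be at most the probability that B outranks A. They proved that LEF cannot be guaranteed together with SEF, or together with \emph{ordinal efficiency} (OE). Their main theorem is that the Cycle Elimination algorithm (CE) satisfies OE, SEF and \emph{1-LEF}, which is LEF restricted to the pairs whose order is certain.

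This guarantee disappears under the slightest doubt. If every ranking has positive probability, as it does under Gaussian noise, then 1-LEF imposes no constraint. The weakness is visible in the output of CE: already with three agents, A may envy B half of the time although B outranks her with arbitrarily small probability (Section~\ref{sec:robust}). We therefore ask how much doubt an algorithm satisfying OE and SEF can tolerate, and how close to LEF it can come.

\subsection{Contributions}

We use two quantitative strengthenings of 1-LEF, defined in Section~\ref{sec:desiderata}. An assignment is \emph{$\theta$-robust} if $i$ never envies $j$ when $j$ outranks $i$ with probability less than $\theta$. It satisfies \emph{LEF with factor $\lambda$} if the probability that $i$ envies $j$ is at most $\lambda$ times the probability that $j$ outranks $i$. Robustness $\theta$ implies factor $1/\theta$, and any finite factor implies 1-LEF. Neither of the two algorithms introduced in~\cite{SWZFM} has a factor bounded in terms of $n$.

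Both measures are governed by one parameter, the \emph{bottleneck} $\beta(\Sigma)\in[1/n,1]$ of the random priority $\Sigma$. In Section~\ref{sec:impossible} we show that for \emph{every} $\Sigma$ there are preferences under which OE and SEF rule out any robustness above $\beta(\Sigma)$ and any factor below $1/(4\beta(\Sigma))$. We also show that for $n\ge4$, either of OE and SEF alone can force a factor of $\lfloor n/2\rfloor$. This strengthens both impossibility theorems of~\cite{SWZFM}.

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:algorithms}, is that the \emph{Split Cycle Eating} algorithm (SCE) satisfies OE and SEF and is $\beta(\Sigma)$-robust. Thus, for each $\Sigma$ and in the worst case over preferences, its robustness is exactly optimal and its factor is at most four times the optimum. Behind both bounds is a characterization of the sets of pairs that can be kept free of envy (Corollary~\ref{cor:dichotomy}). A simpler algorithm is $1/n$-robust and has a smaller running time bound than CE.

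In Section~\ref{sec:generating} we turn to generative models. When agents are ranked by independent scores, the best worst-case factor is $\Theta(\sqrt n)$. Shen et al.\ asked whether natural generative assumptions can reconcile SEF with LEF. Our lower bound does not use OE, and so it shows that independence of the scores is not enough. For strongly stochastically transitive priorities, such as those of the Plackett--Luce model, SCE has factor $2$. Table~\ref{tab:summary} collects the bounds.

\begin{table}[htbp]
\centering
\begin{tabular}{||l||c|c||}
\hline
Random priority & Factor of SCE & Lower bound\\
\hline\hline
Any fixed $\Sigma$ & $1/\beta(\Sigma)$ & $1/(4\beta(\Sigma))$\\
\hline
Arbitrary & $n$ & $\lfloor n/2\rfloor$\\
\hline
Uniform over $k\le n/2$ rankings & $k$ & $k$\\
\hline
Independent scores & $6+3\sqrt n$ & $\frac14\sqrt{\lfloor n/2\rfloor}$\\
\hline
Strongly stochastically transitive & $2$ & $1$ (trivial)\\
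\hline
\end{tabular}
\caption{\label{tab:summary}LEF factors for $n\ge4$ agents. Lower bounds apply to all algorithms satisfying OE and SEF, in the worst case over preferences and over priorities in the class.}
\end{table}

\subsection{Related Work}

\paragraph{Random assignment and priorities.} Bogomolnaia and Moulin~\cite{BM} introduced ordinal efficiency and simultaneous eating algorithms. The work closest to ours is~\cite{SWZFM}. From it we take the model, the fairness notions, and the idea of letting the strongly connected components of a graph eat in turn. Our instance in Theorem~\ref{thm:linear} extends their four-agent example. We are not aware of a later strengthening of their main theorem. Afacan~\cite{Afacan} studies random priorities under a different axiom, claimwise stability, and Han~\cite{Han} studies ex-ante fairness under weak priorities. For deterministic item-specific priorities, Ergin~\cite{Ergin} characterizes the compatibility of efficiency and stability by an acyclicity condition. Our characterization is in a similar spirit.

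\paragraph{Probability of envy.} Kawase et al.~\cite{KSSY} and Li, He and Li~\cite{LHL} ask whether an envy-free random assignment can be implemented so that each agent envies each other agent with probability at most $1/2$, and prove this in several special cases. That requirement is LEF under the uniform priority. Our results concern pairs whose order is far from a coin toss, and they do not bear on that question.

\paragraph{Cycles in pairwise comparisons.} Discarding the weakest comparisons on each cycle is the idea of the Split Cycle voting rule of Holliday and Pacuit~\cite{HP}, which is related to Schulze's widest-path method~\cite{Schulze}. We borrow it, adding the arcs required by SEF as arcs that cannot be discarded. Without these arcs, it is classical that some comparison on every cycle fails with probability at least $1/n$, and at least $1/4$ for independent scores; see Usiskin~\cite{Usiskin}. We show that the added arcs preserve the first bound and lower the second to $\Theta(1/\sqrt n)$.

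\section{Preliminaries}

There is a set $\cA=\{1,\dots,n\}$ of $n\ge2$ agents and a set of $m\ge n$ items. Agent $i$ has a strict preference order $\succ_i$ over the items. A \emph{top set} of $i$ consists of her $r$ favorite items, for some $r$.

A \emph{simple priority} is a bijection $\sigma:\cA\to\{1,\dots,n\}$, and $i$ \emph{outranks} $j$ if $\sigma(i)<\sigma(j)$. A \emph{random priority} $\Sigma$ is a distribution over simple priorities, and $|\Sigma|$ is the size of its support. We write $S_i$ for the distribution of the rank $\sigma(i)$, and for $i\ne j$ we put
\[
q_{ij}=\Pr_{\sigma\sim\Sigma}[\sigma(j)<\sigma(i)].
\]
The smaller $q_{ij}$ is, the stronger is the claim of $i$ against $j$. The \emph{dominance relation} is
\[
D=\bigl\{(i,j): i\ne j,\ \Pr[\sigma(i)\le r]\ge\Pr[\sigma(j)\le r]\text{ for all }r\bigr\}.
\]
We view sets of ordered pairs of distinct agents as directed graphs on $\cA$. Paths and cycles are directed and simple, and a cycle may have length two.

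A \emph{simple assignment} is an injection $f$ from agents to items, and a \emph{lottery} $\cL$ is a distribution over simple assignments. A \emph{random assignment} is a nonnegative $n\times m$ matrix $P=(p_{ia})$ with row sums $1$ and column sums at most $1$. We write $P_i(U)=\sum_{a\in U}p_{ia}$. A lottery \emph{induces} $P$ if $p_{ia}=\Pr[f(i)=a]$ for all $i,a$. Every random assignment is induced by some lottery, by the Birkhoff--von Neumann theorem. The \emph{envy probabilities} of a lottery are
\[
e_{ij}=\Pr_{f\sim\cL}[f(j)\succ_i f(i)].
\]
All our lower bounds have $m=n$, so that every item is always assigned. Running times count arithmetic operations, with $\Sigma$ given as a list.

\section{Desiderata}
\label{sec:desiderata}

We first recall the properties studied in~\cite{BM,SWZFM}. We then define the robust versions of 1-LEF and the parameter that controls them.

\subsection{Efficiency and Fairness}

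\begin{definition}[OE]
A random assignment $P'\neq P$ \emph{dominates} $P$ if $P'_i(U)\ge P_i(U)$ for every agent $i$ and every top set $U$ of $i$. We call $P$ \emph{ordinally efficient} if no random assignment dominates it.
\end{definition}

\begin{definition}[SEF]
$P$ is \emph{stochastically envy-free} if $P_i(U)\ge P_j(U)$ for every $(i,j)\in D$ and every top set $U$ of $i$.
\end{definition}

\begin{definition}[LEF and 1-LEF]
$P$ satisfies \emph{LEF} if some lottery inducing it has $e_{ij}\le q_{ij}$ for all $i\neq j$. It satisfies \emph{1-LEF} if some lottery inducing it has $e_{ij}=0$ whenever $q_{ij}=0$.
\end{definition}

We say that a lottery satisfies OE or SEF if the random assignment it induces does. An algorithm satisfies a property if all its outputs do.

\subsection{Robust Fairness Criteria}
\label{sec:robust}

\begin{definition}[Robustness and factor]
Let $0<\theta\le1$ and $1\le\lambda<\infty$. A random assignment is \emph{$\theta$-robust} if some lottery inducing it has $e_{ij}=0$ whenever $q_{ij}<\theta$. It satisfies \emph{LEF with factor $\lambda$} if some lottery inducing it has $e_{ij}\le\lambda q_{ij}$ for all $i\ne j$.
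\end{definition}

Factor $1$ is LEF itself. Since $e_{ij}\le1$, we have
\[
\theta\text{-robust}\quad\Longrightarrow\quad\text{LEF with factor }1/\theta\quad\Longrightarrow\quad\text{1-LEF}.
\]

To see that the last property is much weaker than the others, consider CE. In each round it takes the remaining agents who are not strictly dominated by a remaining agent, and lets them consume items simultaneously at equal speeds. Take three agents with the same preferences over three items. Let the priority order be $1,2,3$ with probability $1-\varepsilon$ and $3,1,2$ with probability $\varepsilon$, where $0<\varepsilon<1/2$. Then $D=\{(1,2),(1,3)\}$. So CE gives the best item to agent $1$ and splits the other two equally between agents $2$ and $3$. Hence $e_{23}=1/2$ while $q_{23}=\varepsilon$, and the factor of CE is unbounded. The other algorithm of~\cite{SWZFM}, Unit-Time Eating, does not satisfy 1-LEF, by Lemma~1 and Theorem~4 of that paper.

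\subsection{The Bottleneck of a Random Priority}

Suppose that we wish to rule out envy on a set $R$ of ordered pairs of distinct agents. The obstacle will turn out to be a cycle formed by these pairs and the pairs constrained by SEF.

\begin{definition}[Consistency]
$R$ is \emph{consistent} if no cycle of $R\cup D$ contains an arc of $R$.
\end{definition}

\begin{definition}[Bottleneck]
\label{def:bottleneck}
In the complete directed graph on $\cA$, give arc $(i,j)$ weight $0$ if $(i,j)\in D$ and weight $q_{ij}$ otherwise. Let $d_{ji}$ be the minimum, over paths from $j$ to $i$, of the largest weight on the path. The set of \emph{protected pairs} and the \emph{bottleneck} of $\Sigma$ are
\[
R^*=\{(i,j): i\neq j,\ q_{ij}<d_{ji}\},\qquad
\beta(\Sigma)=\min\{q_{ij}: i\ne j,\ (i,j)\notin R^*\}.
\]
\end{definition}

The minimum is over a nonempty set, because $q_{ij}\ge1/2$ implies $d_{ji}\le q_{ji}\le q_{ij}$. Every pair with $q_{ij}<\beta(\Sigma)$ is protected, and other pairs may be protected too.

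\begin{lemma}
\label{lem:bottleneck}
Let $\beta=\beta(\Sigma)$.
\begin{enumerate}
\item[(a)] $R^*$ is consistent.
\item[(b)] $\{(i,j):q_{ij}\le\beta\}$ is not consistent.
\item[(c)] Suppose that $\varphi:\cA\to\mathbb R$ satisfies $\varphi(i)\le\varphi(j)$ whenever $(i,j)\in D$, and $\varphi(i)<\varphi(j)$ whenever $q_{ij}<\theta$. Then $\beta\ge\theta$.
\item[(d)] The mean rank $\mu(i)=\E[\sigma(i)]$ satisfies the hypothesis of (c) with $\theta=1/n$. Hence $\beta\ge1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), suppose that a cycle of $R^*\cup D$ contains arcs of $R^*$, and let $(i,j)$ be one of them with $q_{ij}$ largest. The rest of the cycle is a path from $j$ to $i$ whose weights are all at most $q_{ij}$. So $d_{ji}\le q_{ij}$, contradicting $(i,j)\in R^*$.

For (b), take $(i,j)\notin R^*$ with $q_{ij}=\beta$. Since $d_{ji}\le\beta$, there is a path from $j$ to $i$ on which each arc $(x,y)$ lies in $D$ or has $q_{xy}\le\beta$. The arc $(i,j)$ closes it to a cycle.

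For (c), if $\beta<\theta$, then $\varphi$ is nondecreasing along every arc of this cycle and strictly increasing along $(i,j)$, which is impossible.

For (d), stochastic dominance gives $\mu(i)\le\mu(j)$ for $(i,j)\in D$. The difference $\sigma(j)-\sigma(i)$ is at least $1$ if $i$ outranks $j$, and at least $-(n-1)$ otherwise. So $\mu(j)-\mu(i)\ge1-nq_{ij}$, which is positive when $q_{ij}<1/n$.
\end{proof}

The bound in (d) is attained. If $\Sigma$ is uniform over the $n$ cyclic shifts of the order $1,\dots,n$, then $S_1=S_2$ and $q_{12}=1/n$. Thus $d_{21}=0$ and $\beta(\Sigma)=1/n$.

\section{Impossibility Results}
\label{sec:impossible}

We begin with a consequence of ordinal efficiency. Its proof is the trading-cycle argument of~\cite{BM}.

\begin{lemma}
\label{lem:ring}
Let $P$ satisfy OE. Let $B_1,\dots,B_s$ be disjoint sets of agents and let $a_1,\dots,a_s$ be distinct items, where $s\geq 1$ and every agent in $B_t$ ranks $a_t$ first. Suppose that agents outside $B_1\cup\dots\cup B_s$ never receive these items. Then for some $t$, agents outside $B_t$ never receive $a_t$.
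\end{lemma}

\begin{proof}
For $r\ne t$, draw an arc from $r$ to $t$ if some agent in $B_r$ receives $a_t$ with positive probability. If the conclusion fails, then every index has an incoming arc, and so there is a cycle. For each arc $(r,t)$ of the cycle, choose such an agent in $B_r$ and move a small probability $\eta>0$ of hers from $a_t$ to $a_r$. Row and column sums are unchanged, and each chosen agent moves probability to her favorite item. The result dominates $P$, a contradiction.
\end{proof}

The next theorem shows that an inconsistent set forces envy with constant probability, however long the offending cycle is.

\begin{theorem}
\label{thm:universal}
Let $\Sigma$ be any random priority, and let $R$ be inconsistent. There are preferences over $m=n$ items such that every lottery satisfying OE and SEF has $e_{ij}\ge1/4$ for some $(i,j)\in R$.

In particular, there are preferences for which no random assignment satisfying OE and SEF is $\theta$-robust with $\theta>\beta(\Sigma)$, or satisfies LEF with a factor below $1/(4\beta(\Sigma))$.
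\end{theorem}

\begin{proof}
Let $C$ be a shortest cycle of $R\cup D$ containing an arc of $R$. No two consecutive arcs of $C$ both lie outside $R$. Indeed, if $(i,j)$ and $(j,l)$ did, then $C$ would have a third arc, so $i\ne l$. Transitivity would give $(i,l)\in D$, and hence a shorter such cycle.

Delete from $C$ all arcs outside $R$, or one arbitrary arc if there are none. What remains is a collection of disjoint paths in $R$ that cover $C$, each with at least two agents. Cut these paths into \emph{blocks} of two or three consecutive agents. Call the blocks $B_1,\dots,B_s$ in their order around $C$, with indices modulo $s$. Let $u_t$ and $v_t$ be the first and last agents of $B_t$. The arcs of the path through each block lie in $R$, and $(v_{t-1},u_t)\in R\cup D$.

Designate $|C|$ of the $n$ items as \emph{inner}, and choose distinct inner items $a_1,\dots,a_s$. The agents in $B_t$ rank $a_t$ first and, if $s\ge2$, rank $a_{t+1}$ second. Agents on $C$ rank the inner items above all other items, and agents off $C$ rank the inner items below all other items. The preferences are otherwise arbitrary.

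Fix a lottery satisfying OE and SEF. Let $P$ be its random assignment and put $\delta=\max_{(i,j)\in R}e_{ij}$. No agent off $C$ receives an inner item. Otherwise, by counting, some agent on $C$ would receive a non-inner item with positive probability, and these two agents could both gain by exchanging a small amount of probability. By Lemma~\ref{lem:ring}, there is thus an index $t$ such that $a_t$ always goes to an agent of $B_t$.

For any $r$, if an agent $x\in B_r\setminus\{u_r\}$ receives $a_r$, then her predecessor in the block envies her. Therefore
\begin{equation}
\label{eq:block}
p_{x a_r}\le\delta\qquad\text{for all $r$ and all }x\in B_r\setminus\{u_r\}.
\end{equation}
Put $u=u_t$, $v=v_{t-1}$ and $U=\{a_{t-1},a_t\}$. Then $U$ is a top set of $v$; it is a single item if $s=1$. We claim that
\[
P_u(U)\ge1-2\delta\qquad\text{and}\qquad P_v(U)\le\delta.
\]
The first inequality follows from~\eqref{eq:block}, because $a_t$ always goes to $B_t$ and $|B_t|\le3$. For the second, \eqref{eq:block} gives $p_{va_{t-1}}\le\delta$, and if $s\ge2$ then $p_{va_t}=0$ because $v\notin B_t$.

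If $(v,u)\in D$, then SEF gives $\delta\ge1-2\delta$. Otherwise $(v,u)\in R$. Agent $v$ envies $u$ whenever $u$ receives an item of $U$ and $v$ does not, so
\[
\delta\ge e_{vu}\ge P_u(U)-P_v(U)\ge1-3\delta.
\]
In both cases $\delta\ge1/4$.

For the last statement of the theorem, take $R=\{(i,j):q_{ij}\le\beta(\Sigma)\}$, which is inconsistent by Lemma~\ref{lem:bottleneck}(b).
\end{proof}

For suitable priorities, the constant $1/4$ can be raised to $1$, and just one of OE and SEF is needed.

\begin{theorem}
\label{thm:linear}
Let $2\le k\le n/2$. There is an instance with $m=n$, and with $\Sigma$ uniform over $k$ rankings, in which no random assignment satisfying at least one of OE and SEF satisfies LEF with a factor below $k$.
\end{theorem}

\begin{proof}
Take $k$ blocks $B_t=\{u_t,v_t\}$ and $k$ items $a_1,\dots,a_k$, with indices modulo $k$. Both agents of $B_t$ have preferences beginning with
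\[
a_t\succ a_{t+1}\succ\dots\succ a_{t+k-1}.
\]
The other preferences are arbitrary. To draw a priority, choose $t$ uniformly and use the order
\[
u_t,\ v_t,\ u_{t+1},\ v_{t+1},\ \dots,\ u_{t+k-1},\ v_{t+k-1},
\]
followed by the remaining $n-2k$ agents in a fixed order. Then $q_{v_{t-1}u_t}=1/k$ for all $t$. Fix a lottery with $e_{ij}=0$ whenever $q_{ij}=0$, as any finite factor requires. It suffices to find $t$ with $e_{v_{t-1}u_t}=1$.

Agent $u_t$ envies any other holder of $a_t$. Hence $a_t$ never goes to $v_t$ or to an agent outside the blocks.

Suppose that OE holds. By Lemma~\ref{lem:ring}, some $a_t$ always goes to $B_t$, and therefore to $u_t$. Agent $v_{t-1}$ never receives her first choice, and $a_t$ is her second choice. So she always envies $u_t$.

Suppose instead that SEF holds. The agents $v_1,\dots,v_k$ have the same rank distribution, so $p_{v_ra_t}\le p_{v_ta_t}=0$ for all $r,t$. The items $a_1,\dots,a_k$ therefore always go to $u_1,\dots,u_k$ in some order. Again $v_{t-1}$ always envies $u_t$.
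\end{proof}

The same instance settles the one combination of properties left undecided in~\cite{SWZFM}. Their \emph{ranked proportionality} (PROP) requires that each agent $i$ receive one of her $r$ favorite items with probability at least $\Pr[\sigma(i)\le r]$, for all $r$.

\begin{corollary}
For $n\ge4$, SEF, 1-LEF and PROP cannot be guaranteed together.
\end{corollary}

\begin{proof}
In the instance above, $v_1$ has rank $2$ with probability $1/k$. Under SEF and 1-LEF she never receives $a_1$ or $a_2$.
\end{proof}

\section{Algorithms}
\label{sec:algorithms}

We now show that inconsistency is the only obstacle. Both of our algorithms divide the agents into an ordered list of \emph{tiers} $\cA_1,\dots,\cA_T$ and then run the following procedure, which also underlies CE.

In $\textsc{Eat}(\cA_1,\dots,\cA_T)$, each item starts with one unit of supply. During the time interval $[\ell-1,\ell)$, every agent of $\cA_\ell$ consumes, at unit speed, her favorite item that is not yet exhausted. The output $p_{ia}$ is the amount of $a$ consumed by $i$. Since $m\ge n$, every agent consumes a full unit. The next lemma collects standard properties of such procedures from~\cite{BM,SWZFM}. We include a proof that covers arbitrary tiers and all $m\geq n$.

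\begin{lemma}
\label{lem:eat}
The output $P$ of $\textsc{Eat}$ can be computed in $O(nm)$ time and has the following properties.
\begin{enumerate}
\item[(a)] $P$ satisfies OE.
\item[(b)] If the tier of $i$ is no later than that of $j$, then $P_i(U)\ge P_j(U)$ for every top set $U$ of $i$.
\item[(c)] If the tier of $i$ is earlier than that of $j$, then $e_{ij}=0$ in every lottery inducing $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau_a$ be the time at which $a$ is exhausted, with $\tau_a=\infty$ if it never is. If $p_{ib}>0$ and $a\succ_i b$, then $\tau_a<\tau_b$.

For (a), suppose that $P'$ dominates $P$. For each agent $i$ whose two rows differ, let $a(i)$ be her favorite item on which they differ. Then $p'_{i a(i)}>p_{i a(i)}$. Every item $b$ with $p'_{ib}<p_{ib}$ has $p_{ib}>0$ and $a(i)\succ_i b$, and thus $\tau_{a(i)}<\tau_b$. Such a $b$ exists, so $\tau_{a(i)}$ is finite. Choose $i$ with $\tau_{a(i)}$ smallest. The column of $a(i)$ sums to $1$ in $P$, so some agent $j$ has $p'_{j a(i)}<p_{j a(i)}$. But then $\tau_{a(j)}<\tau_{a(i)}$, a contradiction.

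For (b), let $\tau=\max_{a\in U}\tau_a$. Agent $i$ consumes from $U$ throughout the part of her interval that precedes $\tau$. Agent $j$ can consume from $U$ only in the part of her own interval that precedes $\tau$, and this part is no longer.

For (c), if $p_{ja}>0$, then $a$ is available throughout the interval of $i$. So $i$ consumes no item that she ranks below $a$.

For the running time, there are at most $m+n$ moments at which an item is exhausted or a tier begins. Finding the next such moment and updating the consumed amounts takes $O(n)$ time. In addition, each agent scans her preference list once.
\end{proof}

\subsection{Split Cycle Eating Algorithm}

CE obtains its tiers from the graph $D$. Split Cycle Eating, stated as Algorithm~\ref{alg:sce}, first adds all protected pairs to this graph.

\begin{algorithm}[htbp]
\SetAlgoLined
{\bf Input:} Random priority $\Sigma$ and preferences $\succ_1,\dots,\succ_n$\;
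Compute the rank distributions $S_i$, the probabilities $q_{ij}$ and the relation $D$\;
Compute the values $d_{ji}$ and the set $R^*$ of Definition~\ref{def:bottleneck}\;
Let $\cA_1,\dots,\cA_T$ be the strongly connected components of $R^*\cup D$, in a topological order chosen without looking at the preferences\;
Output $\textsc{Eat}(\cA_1,\dots,\cA_T)$\;
\caption{Split Cycle Eating (SCE)}
\label{alg:sce}
\end{algorithm}

\paragraph{Analysis.} We can now state the strengthening of~\cite[Theorem~3]{SWZFM}.

\begin{theorem}
\label{thm:main}
SCE satisfies OE and SEF, and every lottery inducing its output has $e_{ij}=0$ for all $(i,j)\in R^*$. In particular, the output is $\beta(\Sigma)$-robust and satisfies LEF with factor
\[
\frac1{\beta(\Sigma)}\le\min\Bigl\{n,\frac1{\rho}\Bigr\},
\]
where $\rho$ is the smallest positive probability of a ranking under $\Sigma$. The running time is $O(n^3+nm+n^2|\Sigma|)$.

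For each $\Sigma$, no algorithm satisfying OE and SEF guarantees, for all preferences, robustness above $\beta(\Sigma)$ or a factor below $1/(4\beta(\Sigma))$.
\end{theorem}

\begin{proof}
OE is Lemma~\ref{lem:eat}(a). If $(i,j)\in D$, then the tier of $i$ is no later than that of $j$, so SEF follows from Lemma~\ref{lem:eat}(b).

Next let $(i,j)\in R^*$. By Lemma~\ref{lem:bottleneck}(a), this arc lies on no cycle of $R^*\cup D$. So $i$ and $j$ are in different components, and that of $i$ comes first. Lemma~\ref{lem:eat}(c) gives $e_{ij}=0$. As $R^*$ contains every pair with $q_{ij}<\beta(\Sigma)$, the output is $\beta(\Sigma)$-robust.

We have $\beta(\Sigma)\ge1/n$ by Lemma~\ref{lem:bottleneck}(d). Since $\beta(\Sigma)$ is positive and equals some $q_{ij}$, it is also at least $\rho$.

The $S_i$ and $q_{ij}$ take $O(n^2|\Sigma|)$ time to compute, and $D$ takes $O(n^3)$. The $d_{ji}$ take $O(n^3)$ by the Floyd--Warshall algorithm with maxima in place of sums. Finding and ordering the components takes $O(n^2)$, and $\textsc{Eat}$ takes $O(nm)$.

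The final statement is Theorem~\ref{thm:universal}.
\end{proof}

The first two paragraphs of this proof obtain OE, SEF and the absence of envy on $R^*$ from the consistency of $R^*$ alone. Together with Theorem~\ref{thm:universal}, they give the following characterization.

\begin{corollary}
\label{cor:dichotomy}
Fix $\Sigma$ and a set $R$ of ordered pairs of distinct agents. If $R$ is consistent, then for all preferences there is a lottery satisfying OE and SEF with $e_{ij}=0$ on $R$. Otherwise there are preferences for which every lottery satisfying OE and SEF has $e_{ij}\ge1/4$ for some $(i,j)\in R$.
\end{corollary}

Every cycle of $R^*\cup D$ lies in $D$, so agents in the same tier have the same rank distribution. If the $S_i$ are pairwise distinct, SCE is therefore a serial dictatorship whose order does not depend on the reported preferences. For such priorities it is also strategyproof.

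\subsection{Mean Rank Eating Algorithm}

If only the worst-case guarantee is needed, the graph can be avoided. \emph{Mean Rank Eating} places agents with equal mean rank $\mu(i)$ in the same tier, orders the tiers by increasing $\mu$, and runs $\textsc{Eat}$. In other words, it uses the Borda order of $\Sigma$.

\paragraph{Analysis.} The running time below should be compared with the bound $O(n^3+nm+n|\Sigma|)$ for CE.

\begin{theorem}
Mean Rank Eating satisfies OE and SEF, is $1/n$-robust, and runs in $O(nm+n|\Sigma|)$ time. No algorithm satisfying OE and SEF is $\theta$-robust on all instances with $n$ agents for any $\theta>1/n$.
\end{theorem}

\begin{proof}
The three properties follow from Lemma~\ref{lem:bottleneck}(d) and Lemma~\ref{lem:eat}. Computing and sorting the mean ranks takes $O(n|\Sigma|+n\log n)$ time, and $\textsc{Eat}$ takes $O(nm)$. For the last statement, apply Theorem~\ref{thm:universal} to the uniform distribution over cyclic shifts, whose bottleneck is $1/n$.
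\end{proof}

\section{Generating Random Priorities}
\label{sec:generating}

The hard priorities seen so far are strongly correlated. In applications, a random priority is more likely to come from a separate posterior distribution for the merit of each agent. In this section we bound the bottleneck of such priorities. Their support may be very large, but SCE uses only the $S_i$ and the $q_{ij}$. Given these, it runs in $O(n^3+nm)$ time.

\subsection{Independent Scores}

We say that $\Sigma$ is generated by \emph{independent scores} if
\[
\sigma(i)=1+|\{k: X_k<X_i\}|,
\]
where $X_1,\dots,X_n$ are independent real random variables that are almost surely distinct. Lower scores are better, and the distributions are otherwise arbitrary. Put
\[
V=\sup_{x\in\mathbb R}\ \sum_{k=1}^n\Pr[X_k<x]\Pr[X_k\ge x]\ \le\ \frac n4 .
\]
This is the supremum, over cutoffs, of the variance of the number of agents who beat the cutoff.

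To apply Lemma~\ref{lem:bottleneck}(c), we replace the mean rank by a median of the rank smoothed at scale $\sqrt V$, which is much less sensitive to rare events. We also use Harris's inequality in the following form~\cite{EPW}: two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

\begin{theorem}
\label{thm:independent}
If $\Sigma$ is generated by independent scores, then
\[
\beta(\Sigma)\ge\frac{3}{16(1+\sqrt V)}.
\]
Hence SCE satisfies OE, SEF and LEF with factor $6+3\sqrt n$ on such priorities.
\end{theorem}

\begin{proof}
Fix $h>\sqrt V$, and let $g(x)=1/(1+e^{-x/h})$. This function is strictly increasing and $1/(4h)$-Lipschitz, and it satisfies
\begin{equation}
\label{eq:logistic}
g(y)-g(x)=g(y)\bigl(1-g(x)\bigr)\bigl(1-e^{-(y-x)/h}\bigr).
\end{equation}
The map $z\mapsto\E[g(\sigma(i)-z)]$ decreases strictly and continuously from $1$ to $0$. Let $\varphi(i)$ be the point at which it equals $1/2$. If $(i,j)\in D$, then $\E[g(\sigma(i)-z)]\le\E[g(\sigma(j)-z)]$ for all $z$, and so $\varphi(i)\le\varphi(j)$. We will show that for $i\ne j$,
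\begin{equation}
\label{eq:goal}
\varphi(j)\le\varphi(i)\quad\Longrightarrow\quad q_{ij}\ge\frac{3}{16(1+h)}.
\end{equation}
The bound on $\beta(\Sigma)$ then follows from Lemma~\ref{lem:bottleneck}(c) by letting $h$ decrease to $\sqrt V$.

Assume $\varphi(j)\le\varphi(i)$. Put $z=\varphi(j)$, $Y=g(\sigma(i)-z)$ and $Z=g(\sigma(j)-z)$. Then $\E Z=1/2$ and $\E Y=1/2+\eta$ for some $\eta\ge0$. Let $\kappa=1-e^{-1/h}$. Since $e^{1/h}\ge1+1/h$, we have $\kappa\ge1/(1+h)$.

We first bound $q_{ij}$ in terms of $\Cov(Y,Z)$. If $i$ outranks $j$, their ranks differ by at least $1$, so~\eqref{eq:logistic} gives $Z-Y\ge\kappa Z(1-Y)$. In every case,
\[
Z-Y-\kappa Z(1-Y)=(1-\kappa)Z(1-Y)-Y(1-Z)\ge-1.
\]
Thus $Z-Y\ge\kappa Z(1-Y)-\mathbf 1[\sigma(j)<\sigma(i)]$. Taking expectations gives
\begin{equation}
\label{eq:q}
q_{ij}\ \ge\ \eta+\kappa\Bigl(\frac14-\frac\eta2-\Cov(Y,Z)\Bigr)\ \ge\ \kappa\Bigl(\frac14-\Cov(Y,Z)\Bigr).
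\end{equation}

We next bound the covariance by conditioning on $W=(X_i,X_j)$:
\[
\Cov(Y,Z)=\E\bigl[\Cov(Y,Z\mid W)\bigr]+\Cov\bigl(\E[Y\mid W],\E[Z\mid W]\bigr).
\]
Given $W$, the rank $\sigma(i)$ is a constant plus the sum of the independent indicators $\mathbf 1[X_k<X_i]$ over $k\ne i,j$. Its conditional variance is therefore at most $V$. By the Lipschitz bound, the conditional variance of $Y$ is at most $V/(16h^2)\le1/16$. The same holds for $Z$, so the first term is at most $1/16$ by the Cauchy--Schwarz inequality.

For the second term, let $N(x)=|\{k\ne i,j:X_k<x\}|$. By independence,
\[
\E[Y\mid X_i=x,\,X_j=y]=\E\bigl[g\bigl(1+\mathbf 1[y<x]+N(x)-z\bigr)\bigr].
\]
This is nondecreasing in $x$ and nonincreasing in $y$. Symmetrically, $\E[Z\mid X_i=x,X_j=y]$ is nonincreasing in $x$ and nondecreasing in $y$. So $\E[Y\mid W]$ and $-\E[Z\mid W]$ are both nondecreasing functions of the independent variables $X_i$ and $-X_j$. By Harris's inequality, the second term is at most $0$.

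Hence $\Cov(Y,Z)\le1/16$, and~\eqref{eq:q} gives $q_{ij}\ge3\kappa/16$, which proves~\eqref{eq:goal}. Finally, $V\le n/4$ gives $\frac{16}3(1+\sqrt V)\le6+3\sqrt n$, and Theorem~\ref{thm:main} applies.
\end{proof}

The order $\sqrt n$ cannot be improved, even if efficiency is given up.

\begin{theorem}
\label{thm:independent-lower}
For every $n\ge4$ there is an instance with $m=n$ and independent scores in which no random assignment satisfying SEF satisfies LEF with a factor below $\frac14\sqrt{\lfloor n/2\rfloor}$. In particular, SEF and LEF are incompatible under independent scores when $n\ge34$.
\end{theorem}

\begin{proof}
Let $k=\lfloor n/2\rfloor-1$ and $\varepsilon=1/\sqrt{k+1}$. Besides agents $1$ and $2$, there are $k$ \emph{middle} agents and $n-k-2\ge k$ \emph{bottom} agents. The scores are independent, with
\[
X_1=\begin{cases}0&\text{with probability }1-\varepsilon,\\ 3&\text{with probability }\varepsilon,\end{cases}
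\qquad
X_2=\begin{cases}1&\text{with probability }1-\varepsilon,\\ -2&\text{with probability }\varepsilon.\end{cases}
\]
Each middle agent has a score uniform on $(-1,0)\cup(1,2)$. The bottom agents have distinct constant scores greater than $3$. Note that $q_{12}=1-(1-\varepsilon)^2\le2\varepsilon$.

We first show that $(2,1)\in D$. Let $K$ be the number of middle agents with a negative score. It is binomial with parameters $k$ and $1/2$. The standard bound $\binom{k}{\lfloor k/2\rfloor}2^{-k}\le1/\sqrt{k+1}$ shows that it takes each value with probability at most $\varepsilon$. If $X_1=0$ then $\sigma(1)\ge K+1$, and otherwise $\sigma(1)=k+2$. If $X_2=1$ then $\sigma(2)\le K+2$, and otherwise $\sigma(2)=1$. So for $1\le r\le k+1$,
\begin{align*}
\Pr[\sigma(2)\le r]-\Pr[\sigma(1)\le r]
&\ge\varepsilon+(1-\varepsilon)\Pr[K\le r-2]-(1-\varepsilon)\Pr[K\le r-1]\\
&=\varepsilon-(1-\varepsilon)\Pr[K=r-1]\ \ge\ 0.
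\end{align*}
For $r\ge k+2$ both probabilities equal $1$. Hence $(2,1)\in D$.

Among the $n$ items, distinguish $a,b,c_1,\dots,c_k$. Agents $1$ and $2$ rank $a$ first, $b$ second, and $c_1,\dots,c_k$ last. The $\ell$-th middle agent ranks $c_\ell$ first and the other items $c_{\ell'}$ last. The preferences are otherwise arbitrary. Fix a lottery that satisfies SEF and has $e_{ij}\le\lambda q_{ij}$ for all $i\ne j$. Then agents $1$ and $2$ and the middle agents never envy a bottom agent.

We claim that $c_\ell$ always goes to the $\ell$-th middle agent. It cannot go to a bottom agent, since the $\ell$-th middle agent would envy its holder. If any other non-bottom agent received it, there would be at most $k-1$ items that she likes less. She would then envy one of the at least $k$ bottom agents. This proves the claim.

So no middle agent receives $a$ or $b$. No bottom agent does either, since then one of agents $1$ and $2$ would hold neither item and would envy her. Thus agents $1$ and $2$ always receive $a$ and $b$ in some order. SEF gives $p_{2a}\ge p_{1a}$, so $e_{12}=p_{2a}\ge1/2$. Therefore $\lambda\ge1/(4\varepsilon)=\frac14\sqrt{\lfloor n/2\rfloor}$, which exceeds $1$ when $n\ge34$.
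\end{proof}

This growth is due to SEF. Without it, the classical median argument for nontransitive dice gives a constant factor. Choose a median $x_i$ of each $X_i$, and run a serial dictatorship in order of increasing $x_i$. If $j$ chooses before $i$, then $q_{ij}\ge\Pr[X_j\le x_j]\Pr[X_i\ge x_i]\ge1/4$. So the result satisfies OE and LEF with factor $4$.

\subsection{Strongly Transitive Priorities}

The instance above relies on two score distributions that cross. Many common models have no such pair. Set $q_{ii}=1/2$. A random priority is \emph{strongly stochastically transitive} if the agents can be ordered so that $q_{ik}\le q_{jk}$ for all $k\in\cA$ whenever $i$ precedes $j$.

This holds for independent continuous scores whose distributions are totally ordered by stochastic dominance. Indeed, if $F_k$ is the distribution function of $X_k$, then $q_{ik}=\E[F_k(X_i)]$ for all $i$ and $k$, and $F_k$ is nondecreasing. Examples are fixed merits plus independent, identically distributed continuous noise, and the Plackett--Luce model, in which the scores are exponential.

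\begin{theorem}
If $\Sigma$ is strongly stochastically transitive, then $\beta(\Sigma)\ge1/2$. Under SCE, no agent then envies an agent whom she outranks with probability greater than $1/2$, and LEF holds with factor $2$.
\end{theorem}

\begin{proof}
The mean rank is $\mu(i)=\frac12+\sum_{k\in\cA}q_{ik}$. Suppose that $q_{ij}<1/2=q_{jj}$. Then $j$ cannot precede $i$. So $q_{ik}\le q_{jk}$ for all $k$, with strict inequality at $k=j$, and hence $\mu(i)<\mu(j)$. Now apply Lemma~\ref{lem:bottleneck}(c) with $\varphi=\mu$ and $\theta=1/2$, followed by Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

We have determined, for every random priority, the largest robustness that can be guaranteed together with OE and SEF. We have determined the best factor only up to a constant, and several questions remain. First, what is the exact worst-case factor for $n$ agents? It lies between $\lfloor n/2\rfloor$ and $n$, and improving the upper bound seems to require a careful choice of lottery, as studied in~\cite{KSSY,LHL}. Second, can SEF and exact LEF be achieved together for strongly stochastically transitive priorities, or at least for the Plackett--Luce model? Finally, our optimality statements take the worst case over preferences. It would be useful to know whether the best factor for a given priority and given preferences can be approximated efficiently.

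\end{document}
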